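# Annealing the Gates: Globally Optimal Training of ReLU Networks on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time guarantees for memorization by gradient descent typically keep the gates of a ReLU network close to their initial values. They do not reach the global optimum of the regularized training problem, which is NP-hard to find in the worst case. We show that on random data this optimum can be found in polynomial time. Consider $m$ random points on the sphere of radius $\sqrt d$ with random labels $y$, where $d\ll m\ll d^2$. The least norm of a one hidden-layer ReLU network, of any width, that memorizes the sample is
$$(1+o(1))\,\frac{\Gamma(1/4)}{\sqrt2\,\Gamma(3/4)}\,\frac{\|y\|}{\sqrt d}.$$
Perturbed gradient descent on $O(m/d)$ orthonormal neurons, whose gates are slowly hardened during training, attains the optimal trade-off between norm and loss to any fixed accuracy, from every initialization. A second algorithm memorizes exactly, and minimizes the weight-decay objective within a factor $1+\epsilon$ for every regularization parameter. Earlier guarantees on random data lost factors that grow with $m$. Finally, networks with fixed random gates, the GaLU networks of Fiat, Malach and Shalev-Shwartz, predict the optimal norm to within five percent.

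## 1 Introduction

Memorizing a random sample is a basic test for any theory of neural-network training. Fiat, Malach and Shalev-Shwartz [1] studied it by splitting a ReLU neuron into a gate and a linear function, and freezing the gate at a random value. The resulting GaLU network is trained by solving a convex problem, and $\tilde O(m/d)$ neurons suffice for $d\le m\le cd^2$ examples. They also compared the best GaLU network with the best ReLU network, provided that the latter stays near its initialization. Later works obtained nearly optimal sizes in related settings [2, 3, 4], again with weights that move very little.

A network that stays near its initialization can fit the data, but it is far from the best network that does so. With weight decay, the objective prefers networks of small norm, and such networks must learn their gates. Two questions follow. How good is the best ReLU network, when its weights may move freely? Can an efficient training method find it?

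The existing approaches answer these questions only in part. Over networks of unlimited width the problem is convex, but choosing even one neuron is hard in general [5, 6]. Mean-field analyses prove convergence to the global optimum [7, 8], but do not give polynomial bounds on both width and time for it. The exact convex program of Pilanci and Ergen [9] enumerates all gates, so its size is exponential in $d$. Sampling the gates gives an efficient relaxation, which is closely tied to GaLU networks [10]. Kim and Pilanci [11] proved that for Gaussian inputs with $m/d$ fixed this loses a factor $O(\sqrt{\log m})$. Bubeck, Eldan, Lee and Mikulincer [12] constructed approximate memorizers whose norm is optimal up to polylogarithmic factors. Gradient flow is known to reach minimal norm for special data, such as orthogonal inputs [13], which require $m\le d$.

In this work we answer both questions for the memorization task, when $d\ll m\ll d^2$. Our starting point is that the correlation of one neuron with random labels behaves like the energy of a spherical spin glass. For a general activation, efficient algorithms are expected to stop short of the maximal energy. Subag [14] identified a concavity condition under which they do not. We observe that the ReLU satisfies this condition once its linear part is removed.

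This handles a single neuron and a fixed label vector. In a network, each neuron sees a residual that depends on the data and on all the other neurons. We deal with this by proving a sharp ellipsoid-fitting lemma that holds for all residuals at once. It implies that at every approximate local minimum, hardening the gates lowers the loss as fast as it lowers the global optimum. A method that follows local minima from soft gates to hard gates therefore ends at a global optimum.

Several ideas come from earlier work. The gain from negative curvature along a path of growing radius is due to Subag [14]. Related stochastic-control methods find single projections of Gaussian data [15], and random walks steered by semidefinite programs go back to Bansal [16]. Ellipsoid fitting with quadratically many points is studied in [17, 18]. Optimizing a sequence of smoothed objectives is known as graduated optimization [19].

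We should be clear about what is not claimed. Our gradient method uses small random perturbations, orthonormal weights and an annealed activation. We do not prove that unmodified gradient descent reaches the optimum. The optimality statements concern labels that are independent of the inputs, with a limited extension in Remark 1.

## 2 Annealed ReLU Networks

The examples $x_1,\dots,x_m$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. They form the rows of a matrix $X$. A ReLU network, its norm and its loss are
$$\mathcal N(x)=\sum_j a_j[w_j^\top x]_+,\qquad R(\mathcal N)=\sum_j|a_j|\,\|w_j\|,\qquad L_S(\mathcal N)=\tfrac12\|\mathcal N(X)-y\|^2 .$$
The width is arbitrary unless we specify it. By homogeneity, $R(\mathcal N)$ is the minimum of the weight-decay penalty $\frac12\sum_j(a_j^2+\|w_j\|^2)$ over rescalings of the neurons.

We need the labels to be spread out and balanced. Call $y\ne0$ **$\eta$-flat** if
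$$\|y\|_\infty\le \eta\,\frac{\|y\|}{\sqrt d}\qquad\text{and}\qquad \Big|\sum_i y_i\Big|\le\eta\sqrt d\,\|y\| .$$
The first condition forces $m\ge d/\eta^2$. With high probability, random signs are $\eta$-flat when $m\ge d/\eta^2$, and Gaussian labels are $\eta$-flat when $m\ge C_\eta d\log d$. Unless stated otherwise, $y$ is chosen independently of $X$. "With high probability" means with probability tending to one as $d\to\infty$, uniformly over the allowed values of the other parameters.

To soften a gate, we mix its input with Gaussian noise. For $q\in[0,1]$ and $G\sim N(0,1)$, define
$$\sigma_q(z)=\mathbb E\big[\sqrt q\,z+\sqrt{1-q}\,G\big]_+ .$$
Thus $\sigma_0$ is constant and $\sigma_1$ is the ReLU. Given an even width $k$, a norm budget $A$ and a matrix $W$ with orthonormal rows $w_1,\dots,w_k$, the **annealed network** is
$$\mathcal N_{q,W}(x)=\frac Ak\sum_{j=1}^k(-1)^j\sigma_q(w_j^\top x),\qquad L(q,W)=L_S(\mathcal N_{q,W}).$$
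At $q=0$ it is the zero function. At $q=1$ it is an ordinary ReLU network of norm $A$.

Our results are expressed through the quantities
$$\gamma_q=\frac{(1-q^2)^{-1/4}}{\sqrt{2\pi}},\qquad \kappa_q=\int_0^q\gamma_t\,dt,\qquad \kappa=\kappa_1=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.478,\qquad A^*=\frac{\|y\|}{\kappa\sqrt d}.$$

## 3 Theoretical Results for ReLU Networks

We first bound the performance of all networks, and then match the bound with two algorithms. Running times count real arithmetic operations, including Gaussian sampling, evaluation of the Gaussian density and distribution function, and spectral decompositions. All proofs are in the appendices.

### 3.1 A Lower Bound for All Networks

Let $\tilde y$ be the projection of $y$ onto the orthogonal complement of the columns of $X$. The following lemma bounds what one neuron can contribute.

**Lemma 1.** *For every $\delta>0$ there is $\eta>0$ such that the following holds. If $m\le\eta d^2$ and $y$ is $\eta$-flat, then with high probability $\|\tilde y-y\|\le\delta\|y\|$, and*
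$$|\langle\tilde y,\sigma_q(Xw)\rangle|\le(\kappa_q+\delta)\sqrt d\,\|y\|\qquad\text{for all }q\in[0,1]\text{ and all unit vectors }w .$$

Summing over the neurons gives a bound that does not depend on the width.

**Theorem 1.** *For every $\epsilon>0$ there is $\eta>0$ such that the following holds. If $m\le\eta d^2$ and $y$ is $\eta$-flat, then with high probability every ReLU network satisfies*
$$\frac{\|\mathcal N(X)-y\|}{\|y\|}\ \ge\ 1-\epsilon-(1+\epsilon)\frac{R(\mathcal N)}{A^*}.$$

### 3.2 Optimization Analysis

The main tool says that a random weight vector can be given a prescribed variance on each example. Let $\mathcal Q_K$ be the set of symmetric matrices $Q$ with $0\preceq Q\preceq KI$ and $\operatorname{tr}Q=d$.

**Lemma 2.** *For every $\delta\in(0,1)$ there are $K,\eta_0>0$ such that the following holds with high probability when $d\le m\le\eta_0d^2$. For every $b\in\mathbb R^m$ with*
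$$\|b\|\le(2-\delta)\sqrt d,\qquad\|b\|_\infty\le\eta_0,$$
*there is $Q\in\mathcal Q_K$ such that $x_i^\top Qx_i=d(1+b_i)$ for all $i$.*

The vector $b$ may depend on the data. The constant $2$ is the edge of the semicircle law, and its exact value is what lets us match Theorem 1.

We now describe the training procedure. Rescale the labels and $A$ together so that $\|y\|=\sqrt d$. Let $\Pi(W)=(WW^\top)^{-1/2}W$ denote orthonormalization of the rows. Put $P=m^{C_0}$ for a sufficiently large absolute integer $C_0$, and put $\varrho=P^{-8}$.

**Annealed gradient descent.** Start from any $W$ with orthonormal rows. Let $q$ run from $m^{-4}$ to $1-m^{-4}$ in $P$ equal steps. For each $q$, repeat the following episode until $m$ consecutive episodes fail.

1. Let $h(D)=L(q,\Pi(W+D))$. Draw $D_0\in\mathbb R^{k\times d}$ uniformly with $\|D_0\|_F=\varrho$.
2. Iterate $D_{n+1}=D_n-\nabla h(D_n)/P$ for at most $P^3$ steps.
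3. As soon as $h(D_n)\le h(0)-\varrho^2$, replace $W$ by $\Pi(W+D_n)$ and end the episode. If this never happens, the episode fails and $W$ is kept.

The output is the ReLU network $\mathcal N_{1,W}$.

The episodes serve only to escape saddle points, in the manner of [20].

**Lemma 3.** *Let $A\le A^*$ and $k\le d\le m$. Annealed gradient descent takes $\mathrm{poly}(m)$ steps. With high probability, for every $q$ it ends at a point where $\nabla^2h(0)\succeq-I/m$.*

This local guarantee is enough for global optimality.

**Theorem 2.** *For every $\epsilon>0$ there is $\eta>0$ such that the following holds. Let $y$ be $\eta$-flat, let $0<A\le A^*$, and let $k$ be even with*
$$\frac{m}{\eta d}\le k\le\eta d .$$
*Then, from any initialization, with high probability annealed gradient descent returns a ReLU network with $k$ neurons and norm $A$ such that*
$$\frac{\|\mathcal N(X)-y\|}{\|y\|}\ \le\ 1-\frac A{A^*}+\epsilon .$$

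By Theorem 1, no ReLU network of norm at most $A$ has a relative error that is smaller by more than $3\epsilon$, however wide it is. For $A=A^*$, gradient descent memorizes the sample to accuracy $\epsilon$ with $O_\epsilon(m/d)$ neurons, with no logarithmic factor. The proof applies equally to any other local method that does not increase the loss at a fixed $q$ and satisfies the curvature conclusion of Lemma 3.

### 3.3 Exact Memorization and Weight Decay

Theorem 2 has an additive error. To remove it, we use Lemma 2 directly. We generate each neuron by a random walk, and raise or lower the variance of the walk on each example according to its label.

**Theorem 3.** *For every $\epsilon>0$ there are $\eta>0$ and a randomized polynomial-time algorithm with the following property. If $d\le m\le\eta d^2$, then with high probability over $X$, for every $y$ with $\|y\|_\infty\le\eta\|y\|/\sqrt d$, the algorithm returns with high probability a ReLU network such that*
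$$\mathcal N(X)=y,\qquad R(\mathcal N)\le(1+\epsilon)A^* .$$
*The network has $O_\epsilon\big((m/d+\log m)\log m\big)$ neurons.*

Here the labels may depend on the inputs. Together with Theorem 1, this shows that among spread-out labels, random ones are asymptotically the most expensive. It also solves the regularized problem.

**Corollary 1.** *For every $\epsilon>0$ there is $\eta>0$ such that the following holds with high probability, if $m\le\eta d^2$ and $y$ is $\eta$-flat. The least norm of a ReLU network with $\mathcal N(X)=y$ lies between $(1-\epsilon)A^*$ and $(1+\epsilon)A^*$. Moreover, for every $\lambda>0$, a polynomial-time algorithm finds a network $\hat{\mathcal N}$ with*
$$L_S(\hat{\mathcal N})+\lambda R(\hat{\mathcal N})\le(1+\epsilon)\inf_{\mathcal N}\big(L_S(\mathcal N)+\lambda R(\mathcal N)\big),$$
*where the infimum is over ReLU networks of all widths.*

Table 1 compares these guarantees with earlier ones. The settings are not identical. In particular, [9] and [11] do not restrict the labels as we do.

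**Table 1.** Guarantees relative to the best ReLU network.

| Paper | Inputs | Method | Guarantee |
|---|---|---|---|
| Pilanci, Ergen [9] | arbitrary | convex program, exponential in $d$ | exact |
| Bubeck et al. [12] | well dispersed | neuron-by-neuron construction | polylogarithmic factor, approximate fit |
| Kim, Pilanci [11] | Gaussian, $m/d$ fixed | sampled gates | factor $O(\sqrt{\log m})$ |
| Theorem 2 | spherical, $d\ll m\ll d^2$ | annealed gradient descent | additive $\epsilon$ |
| Corollary 1 | spherical, $d\ll m\ll d^2$ | steered random walks | factor $1+\epsilon$ |

**Remark 1.** The result extends to noisy labels whose signal can be learned. Suppose that $y=\mathcal N_0(X)+\zeta$, where the noise $\zeta$ is $\eta$-flat and independent of $X$. Suppose that we have an estimate $\mathcal N_1$ whose residual satisfies the hypothesis of Theorem 3 and has length at most $(1+\epsilon)\|\zeta\|$. Assume that both networks have norm at most $\epsilon\|\zeta\|/\sqrt d$. Fitting the residual then gives a memorizing network whose norm is optimal within a factor $1+O(\epsilon)$. To see this, apply Theorem 1 to $\mathcal N-\mathcal N_0$, for any memorizing network $\mathcal N$.

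## 4 Relation to GaLU

We can now compare GaLU and ReLU networks without restricting the movement of the ReLU weights. A GaLU network with gates $u_1,\dots,u_k$ is
$$\mathcal N^G(x)=\sum_j\mathbf 1_{u_j^\top x\ge0}\,w_j^\top x .$$
We measure it by $\sum_j\|w_j\|$. This agrees with $R$ when each $w_j$ is a multiple of $u_j$.

**Theorem 4.** *For every $\epsilon>0$ there is $\eta>0$ such that the following holds. Let $m\le\eta d^2$, and draw $k$ independent Gaussian gates, where $\frac{m\log m}{\eta d}\le k\le e^{\eta d}$. With high probability, every $y\in\mathbb R^m$ is memorized by a GaLU network of norm at most $(2+\epsilon)\|y\|/\sqrt d$, which is found by least squares. If $y$ is $\eta$-flat and independent of the inputs and gates, then with high probability every GaLU network with these gates that memorizes $y$ has norm at least $(2-\epsilon)\|y\|/\sqrt d$.*

So the optimal ReLU norm is asymptotically $1/(2\kappa)\approx1.046$ times the optimal norm with random gates. This supports the thesis of [1] that GaLU networks are a good proxy for ReLU networks. However, the agreement is not explained by the ReLU weights staying in place.

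**Theorem 5.** *For every $B>0$ there are $\nu,\eta>0$ such that the following holds. Let $m\le\eta d^2$, let $y$ be $\eta$-flat, and fix a set $U$ of at most $e^{\eta d}$ unit vectors independently of $X$. With high probability, every ReLU network with $\|\mathcal N(X)-y\|\le\|y\|/2$ whose directions $w_j/\|w_j\|$ all lie within distance $\nu$ of $U$ has $R(\mathcal N)\ge BA^*$.*

## 5 Discussion

We determined the optimal trade-off between norm and loss for ReLU networks on the random memorization task, and showed that a gradient method attains it with $O(m/d)$ neurons. The optimal networks lie outside the regime in which the gates stay fixed. Their tractability rests on a specific property of the ReLU, namely that $1/\gamma_q$ is concave. The algorithms do not use this property. It is used to show that no network does better than the algorithms.

Our running times are large polynomials, and we have not estimated the dependence of $\eta$ on $\epsilon$. We do not know whether annealing and orthonormality can be dropped. The ranges in which $m/d$ is a small constant, or $m$ is at least of order $d^2$, are not covered, and neither are deeper networks. We leave these questions open.

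## Appendix A. Conventions and Known Results

All statements are homogeneous in $y$, so we normalize $\|y\|=\sqrt d$. Then $A^*=1/\kappa$, and flatness means $\|y\|_\infty\le\eta$ and $|\sum_iy_i|\le\eta d$. The parameter $\eta$ is chosen after all other accuracy parameters, and $d$ is then taken large. We write $\odot$ for the entrywise product, and $\|\cdot\|_{\mathrm{tr}}$ for the trace norm. For a vector $c$, the vector $c_S$ agrees with $c$ on $S$ and is zero elsewhere.

We use the following results.

**(F1) Concentration** [21]. An $\ell$-Lipschitz function of any number of the $x_i$, with respect to the Euclidean metric on the product, deviates from its mean by $t$ with probability at most $2\exp(-t^2/(C\ell^2))$.

**(F2) Singular values** [22]. For $d\le m\le d^2$, with high probability $\|X\|^2\le Cm$ and $\max_{i\ne l}|x_i^\top x_l|\le C\sqrt{d\log d}$. If $m/d$ is large enough, also $X^\top X\succeq mI/2$. For a fixed set $T$ of at most $d/4$ rows, with high probability $X_TX_T^\top\succeq dI/5$.

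**(F3) Dudley's inequality** [22]. Let $Z_\theta$ be a continuous centered process indexed by a set of bounded diameter in $\mathbb R^{O(d)}$. Suppose that $Z_\theta-Z_{\theta'}$ is subgaussian with parameter $s\|\theta-\theta'\|$. For fixed $\nu\in(0,1]$, with high probability
$$\sup_{\|\theta-\theta'\|\le\nu}|Z_\theta-Z_{\theta'}|\le Cs\nu\sqrt{d\log(e/\nu)},\qquad \sup_{\theta,\theta'}|Z_\theta-Z_{\theta'}|\le Cs\sqrt d .$$

**(F4) Quadratic features** [17]. Let $\Theta_{il}=(x_i^\top x_l/d)^2$, so that $\mathbb E\Theta=(1-1/d)I+\mathbf 1\mathbf 1^\top/d$. For every $\delta>0$ there is $\eta>0$ such that, for $d\le m\le\eta d^2$, with high probability $\|\Theta-\mathbb E\Theta\|\le\delta$.

**(F5) Ground state energy** [23, 24]. Let $\xi$ be an even polynomial with nonnegative coefficients and $\xi(0)=0$. Let $H$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $d\,\xi(w^\top w')$. Then
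$$\lim_{d\to\infty}\frac1d\,\mathbb E\max_wH(w)=\inf_\varphi\frac12\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big),$$
where $\varphi$ ranges over the continuous, positive, nonincreasing, concave functions on $[0,1]$.

## Appendix B. Proofs of Section 3.1

**Proof of Lemma 1.** Write $\sigma_q(z)=\sqrt q\,z/2+\psi_q(z)$, where
$$\psi_q(z)=\tfrac12\mathbb E\big|\sqrt q\,z+\sqrt{1-q}\,G\big| .$$
The function $\psi_q$ is even and $\frac12$-Lipschitz. We measure distances between values of $q$ by the angle $\arcsin\sqrt q$. In this angle, $\psi_q(z)$ is $(1+|z|)$-Lipschitz.

*Removing the linear part.* We have $\tilde y=y-X\hat w$ with $\hat w=(X^\top X)^{-1}X^\top y$. Since $\mathbb E\|X^\top y\|^2=d^2$, facts (F1) and (F2) give $\|\hat w\|\le Cd/m$. Hence $\|\tilde y-y\|\le Cd/\sqrt m\le C\eta\sqrt d$.

For unit vectors $u,w$, the variable $(u^\top x)\psi_q(w^\top x)$ is subexponential. It is odd in $x$, so its mean is zero. By (F2), its sum over the sample is $Cm$-Lipschitz in $(u,w,q)$. Bernstein's inequality on a net of size $e^{O_\delta(d)}$ therefore bounds this sum uniformly by $\delta m$, once $m/d$ is large.

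Define
$$Z(q,w)=\sum_iy_i\big(\psi_q(w^\top x_i)-\mathbb E\psi_q(w^\top x_i)\big).$$
Using $X^\top\tilde y=0$, the bound on $\|\hat w\|$ and $|\sum_iy_i|\le\eta d$, we obtain
$$\sup_{q,w}\big|\langle\tilde y,\sigma_q(Xw)\rangle-Z(q,w)\big|\le C\delta d. \tag{1}$$
By (F3) with $s=C\sqrt d$, whenever $(q,w)$ and $(q',w')$ are within distance $\nu$,
$$|Z(q,w)-Z(q',w')|\le Cd\,\nu\sqrt{\log(e/\nu)}. \tag{2}$$
It is thus enough to consider a fixed finite set of values of $q$, and a net $\mathcal W$ of $e^{O_\delta(d)}$ unit vectors. The maximum of $Z(q,\cdot)$ over $\mathcal W$ is $\sqrt d$-Lipschitz in $X$. By (F1), it suffices to bound its expectation by $(\kappa_q+C\delta)d$. The bound for $-Z$ follows on replacing $y$ by $-y$.

*Passing to a Gaussian process.* For standard Gaussians $G,G'$ with correlation $t$, let
$$\Xi(t)=\tfrac14\mathbb E|G||G'|=\frac{t\arcsin t+\sqrt{1-t^2}}{2\pi}.$$
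This is an even power series with nonnegative coefficients. It satisfies $\Xi''(t)=\gamma_t^2$ and $\Xi'(1)=1/4$. Put $\xi(t)=\Xi(qt)-\Xi(0)$. For Gaussian $x$, the covariance of $\psi_q(w^\top x)$ and $\psi_q(w'^\top x)$ is $\xi(w^\top w')$. For spherical $x$ it differs from this by $o(1)$ uniformly, as one sees by normalizing a Gaussian vector.

We use Lindeberg's method [25]. Fix a large constant $\beta$, and replace the maximum by $\beta^{-1}\log\sum_{w\in\mathcal W}e^{\beta Z(q,w)}$. This costs at most $\beta^{-1}\log|\mathcal W|\le\delta d$. Now replace the summands of $Z$, one at a time, by independent Gaussian processes with covariance $y_i^2\xi(w^\top w')$.

Given the other summands, a summand $Y$ contributes the value at $t=1$ of $\beta^{-1}\log\langle e^{t\beta Y}\rangle$. Here $\langle\cdot\rangle$ is an average over $\mathcal W$ with weights independent of $Y$. At $t=0$, the first derivative has mean zero. The expected second derivatives for the two choices of $Y$ differ by $o(\beta y_i^2)$. On $[0,1]$, the third derivative is at most
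$$8\beta^2\big\langle|Y|^3e^{\beta|Y|}\big\rangle\big\langle e^{\beta|Y|}\big\rangle$$
in absolute value. Each $Y(w)$ is subgaussian with parameter $C|y_i|$, so this has expectation $O(\beta^2|y_i|^3)$ when $\beta\eta\le1$. The total replacement error is $o(d)+O(\beta^2\eta d)\le\delta d$.

We are left with a Gaussian process of covariance $d\,\xi(w^\top w')$.

*The Gaussian maximum.* The case $q=0$ is trivial. Otherwise write $\xi=\xi_1+\xi_2$, where $\xi_1$ is a Taylor polynomial chosen so that $\xi_2'(1)\le\delta^2$. Since $\xi_2(1)-\xi_2(t)\le\delta^2(1-t)$, the Sudakov–Fernique comparison with a linear process bounds the expected maximum of the second part by $\delta d$.

For the first part, use (F5) with
$$\varphi(t)=\frac1{q\gamma_{qt}}=\frac{\sqrt{2\pi}}q\,(1-q^2t^2)^{1/4}.$$
This function is nonincreasing and concave. If $q=1$, add a positive constant to it and let that constant tend to zero. Since $\xi_1''(t)\le q^2\gamma_{qt}^2$, the resulting bound is $\int_0^1q\gamma_{qt}\,dt=\kappa_q$. Rescaling $\delta$ completes the proof. ∎

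**Proof of Theorem 1.** By homogeneity and Lemma 1, $\langle\tilde y,\mathcal N(X)\rangle\le(\kappa+\delta)d\,R(\mathcal N)$. Also $\langle\tilde y,y\rangle=\|\tilde y\|^2\ge(1-\delta^2)d$, and $\|\tilde y\|\le\sqrt d$. Hence
$$\sqrt d\,\|y-\mathcal N(X)\|\ge\langle\tilde y,y-\mathcal N(X)\rangle\ge d\big(1-\delta^2-(\kappa+\delta)R(\mathcal N)\big).$$
Take $\delta$ small in terms of $\epsilon$. ∎

## Appendix C. Proofs of Section 3.2

### C.1 Proof of Lemma 2

For $c\in\mathbb R^m$ and $K\ge2$, define
$$M(c)=\sum_ic_i(x_ix_i^\top-I),\qquad \Lambda(c)=\max_{Q\in\mathcal Q_K}\frac1d\operatorname{tr}(M(c)Q).$$
Then $\Lambda$ is the support function of the compact convex set of vectors $(x_i^\top Qx_i/d-1)_{i\le m}$ with $Q\in\mathcal Q_K$. By separation, the lemma is equivalent to
$$\Lambda(c)\ge\langle c,b\rangle\qquad\text{for all }c,\text{ whenever }\|b\|\le(2-\delta)\sqrt d\text{ and }\|b\|_\infty\le\eta_0. \tag{3}$$

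We begin with four properties of $\Lambda$. First, $M(c)$ has trace zero, and
$$\frac{\|M(c)\|_{\mathrm{tr}}}{2d}\le\Lambda(c)\le\frac{K\|M(c)\|_{\mathrm{tr}}}{d}. \tag{4}$$
For the lower bound, let $Q$ be $I$ plus half the traceless part of $\operatorname{sign}M(c)$.

Second, by (F4), with high probability
$$\|M(c)\|_F^2=d^2c^\top(\Theta-\mathbf 1\mathbf 1^\top/d)c\le2d^2\|c\|^2\qquad\text{for all }c. \tag{5}$$
We also have $\|M(c)\|_{\mathrm{tr}}\le2d\|c\|_1$ always, and $\mathbb E\|M(c)\|_F\le d\|c\|$.

Third, for any set $S$, the value $\Lambda(c)$ is $2K\|c_{S^c}\|/\sqrt d$-Lipschitz in the examples outside $S$. Write $\mathbb E_S$ for expectation conditional on the examples in $S$. By (F1),
$$\mathbb P\big(|\Lambda(c)-\mathbb E_S\Lambda(c)|>t\big)\le2\exp\Big(-\frac{t^2d}{CK^2\|c_{S^c}\|^2}\Big). \tag{6}$$

Fourth, for every $F\subseteq S^c$,
$$\mathbb E_S\Lambda(c)\ge\max\{\Lambda(c_S),\ \mathbb E\Lambda(c_F)\}. \tag{7}$$
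Indeed, $\Lambda(c)$ is a convex function of $M(c)$, and it is invariant under orthogonal conjugation. The first bound is Jensen's inequality, since $\mathbb EM(c_{S^c})=0$. For the second, the law of $M(c_{S^c})$ is conjugation invariant. We may therefore conjugate $M(c_S)$ by an independent Haar matrix without changing $\mathbb E_S\Lambda(c)$. All terms other than $M(c_F)$ then have mean zero, and Jensen's inequality applies again.

**Step 1: fixed flat vectors.** *There are $K\ge2$ and $\theta\in(0,1)$, depending only on $\delta$, such that for large $d$,*
$$\|c\|_\infty\le\theta\|c\|/\sqrt d\quad\Longrightarrow\quad\mathbb E\Lambda(c)\ge(2-\delta/2)\sqrt d\,\|c\|. \tag{8}$$

Normalize $\|c\|^2=1/d$. The matrix $xx^\top-I$ has the same mean and covariance as the traceless part of a GOE matrix with off-diagonal variance $d/(d+2)$. Replace the summands of $M(c)$ one at a time by such Gaussian matrices, multiplied by $c_i$.

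For nonreal $z$, the third derivative of $d^{-1}\operatorname{tr}(M-z)^{-1}$ in a symmetric direction $Y$ is at most $6|\operatorname{Im}z|^{-4}d^{-1}\operatorname{tr}|Y|^3$ in absolute value, by Hölder's inequality. Both kinds of summands satisfy $\mathbb E\operatorname{tr}|Y|^3\le Cd^3|c_i|^3$. The total change in the expected Stieltjes transform is thus
$$O_z\Big(d^2\sum_i|c_i|^3\Big)=O_z(\theta).$$
The transform is $O_z(1/d)$-Lipschitz in $X$, so it concentrates by (F1). By Wigner's theorem, along any sequence with $d\to\infty$ and $\theta\to0$, the spectral distribution of $M(c)$ converges in probability to the semicircle law on $[-2,2]$.

Choose $K$ so that this law gives mass at least $2/K$ to $(2-\delta/4,2]$. For small $\theta$ and large $d$, with probability at least $1-\delta/8$ there are at least $d/K$ eigenvalues above $2-\delta/4$. A multiple of the projection onto their eigenvectors lies in $\mathcal Q_K$. Since $\Lambda\ge0$ always, (8) follows.

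**Step 2: sparse vectors.** Let $s=\lfloor d/4\rfloor$. *There is an absolute constant $a_0\in(0,1)$ such that, with high probability,*
$$\Lambda(c)\ge a_0\|c\|_1\qquad\text{for all }s\text{-sparse }c. \tag{9}$$

First suppose that $c$ is supported on a set $T$ with $|T|\le s$ and $X_TX_T^\top\succeq dI/5$. The matrix $B=\sum_ic_ix_ix_i^\top$ then has $\|B\|_{\mathrm{tr}}\ge d\|c\|_1/5$. Its rank is at most $d/4$, and $M(c)=B-(\operatorname{tr}B/d)I$. So $\|M(c)\|_{\mathrm{tr}}\ge\frac34|\operatorname{tr}B|$, and hence $\|B\|_{\mathrm{tr}}\le\frac73\|M(c)\|_{\mathrm{tr}}$. By (4), $\Lambda(c)\ge\|c\|_1/25$.

By (F2), this gives $\mathbb E\Lambda(c)\ge\|c\|_1/30$ for each fixed $s$-sparse $c$. By (F2) and Gershgorin's theorem, it also gives $\Lambda(c)\ge\|c\|_1/25$ simultaneously for all $\lceil d^{1/3}\rceil$-sparse $c$.

Now take an $\ell_1$-net of the $s$-sparse vectors with $\|c\|_1=1$, of mesh $1/(1000K)$. It has $e^{O_K(d\log d)}$ elements. For a net point $c$, let $T$ index its $\lceil d^{1/3}\rceil$ largest entries in absolute value. Then $\|c_{T^c}\|^2\le d^{-1/3}$. By (6) and (7), except with probability $2\exp(-d^{4/3}/(CK^2))$,
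$$\Lambda(c)\ge\max\{\Lambda(c_T),\mathbb E\Lambda(c_{T^c})\}-\tfrac1{120}.$$
One of $c_T,c_{T^c}$ has $\ell_1$-norm at least $1/2$, so the right side is at least $1/120$. A union bound proves (9), since $\Lambda$ is $2K$-Lipschitz in $\ell_1$.

**Step 3: uniformity.** For $|S|=s$, define the norm $N_S(c)=\|c_S\|_1+\sqrt d\,\|c_{S^c}\|$. By (4), (5) and the two bounds after (5), both $\Lambda$ and $\mathbb E_S\Lambda$ are $2K$-Lipschitz in this norm.

Fix $t>0$. For each $S$, take a net of mesh $t/(8K)$ in the unit ball of $N_S$. Together these nets have at most $2^m(CK/t)^m$ points. Each point has $\|c_{S^c}\|^2\le1/d$, so (6) gives a failure probability of $2\exp(-t^2d^2/(CK^2))$ for a deviation $t/2$. If $m/d^2$ is small in terms of $t$ and $K$, the union bound succeeds. With (7), it gives
$$\Lambda(c)\ge\max\{\Lambda(c_S),\mathbb E\Lambda(c_F)\}-t \tag{10}$$
simultaneously for all $S$, all $F\subseteq S^c$, and all $c$ with $N_S(c)\le1$. Here $\mathbb E\Lambda(\cdot)$ is regarded as a deterministic function.

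**Step 4: conclusion.** Put $a=a_0\theta/20$ and $t=\delta a/8$. Given $c\ne0$, let $S$ index its $s$ largest entries in absolute value, and normalize $N_S(c)=1$.

We claim that $\Lambda(c)\ge a$. If $\|c_S\|_1\ge\theta/10$, this follows from (9) and (10). Otherwise $\|c_{S^c}\|_\infty\le\theta/(2d)$ and $\sqrt d\,\|c_{S^c}\|\ge1/2$. Then (8) applies to $c_{S^c}$, and (10) gives $\Lambda(c)\ge1/2-t\ge a$.

Let $F=\{i\notin S:|c_i|\le\theta a/(4d)\}$. If $\sqrt d\,\|c_F\|\le a/4$, then $2\sqrt d\,\|c_F\|\le\Lambda(c)/2$. Otherwise (8) applies to $c_F$, and (10) gives $(2-\delta/2)\sqrt d\,\|c_F\|\le\Lambda(c)+t$. In both cases,
$$(2-\delta)\sqrt d\,\|c_F\|\le(1-\delta/8)\Lambda(c).$$
Finally, $\|c_{S^c}\|^2\le1/d$ implies $\|c_{F^c}\|_1\le1+4/(\theta a)$. Choose $\eta_0$ so small that $\eta_0(1+4/(\theta a))\le\delta a/8$, and so that Step 3 applies. Then
$$\langle c,b\rangle\le(2-\delta)\sqrt d\,\|c_F\|+\eta_0\|c_{F^c}\|_1\le\Lambda(c),$$
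which is (3). ∎

### C.2 Proof of Lemma 3

This is the coupling argument of [20]. For $q\in[m^{-4},1-m^{-4}]$ and $\|D\|_F\le1/2$, the function $h$ and its derivatives of order at most three, in $D$ and in $q$, are bounded by a fixed power of $m$. Choose $C_0$ so that they are at most $P/4$. Each gradient step then has length at most $1/4$. If its length is $\ell$ and it stays in this ball, it decreases $h$ by at least $P\ell^2/2$.

Suppose that $H=\nabla^2h(0)$ has an eigenvalue below $-1/m$. We show that an episode succeeds with probability at least $1/4$.

If $\|\nabla h(0)\|\ge8P\varrho$, the first step already succeeds. Otherwise $h(D_0)\le h(0)+9P\varrho^2$. In a failing run the squared step lengths then sum to at most $20\varrho^2$. By Cauchy–Schwarz, all iterates satisfy $\|D_n\|_F\le P^2\varrho$.

Assume that the runs from $D_0$ and $-D_0$ both fail. Their difference satisfies
$$\Delta_{n+1}=(I-H/P+E_n)\Delta_n,\qquad\|E_n\|\le P^{-6}.$$
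Let $\omega=\|I-H/P\|\ge1+P^{-2}$ and $N=P^3$. Expanding the product gives
$$\|\Delta_N-(I-H/P)^N\Delta_0\|\le2P^{-3}\omega^N\|\Delta_0\| .$$
With probability at least $1/2$, the component of $\Delta_0$ along a fixed bottom eigenvector of $H$ has size at least $\|\Delta_0\|/P$. In that case $\|\Delta_N\|\ge\omega^N\varrho/P>2P^2\varrho$, which is impossible. So on this symmetric event, one of the two runs succeeds. This proves the claim.

Every success lowers the loss by $\varrho^2$, so there are $\mathrm{poly}(m)$ episodes in total. The probability that some stage stops at a point with an eigenvalue below $-1/m$ is at most $\mathrm{poly}(m)(3/4)^m$. ∎

### C.3 Proof of Theorem 2

Fix a small $\delta>0$. The assumption on $k$ gives $m\le\eta^2d^2$, so we may work on the events of Lemmas 1–3, (F2) and (5). Recall that $A\le1/\kappa$.

Let $p_s$ be the density of $N(0,s)$, and put $g_q(z)=p_{1-q}(\sqrt q\,z)$. Direct computation gives
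$$\sigma_q''=qg_q,\qquad z\sigma_q'=2q\,\partial_q\sigma_q+qg_q,\qquad|\sigma_q'|\le\sqrt q,\qquad\mathbb E\,g_q(G)^2=\gamma_q^2. \tag{11}$$

Let $W$ be the matrix at the end of stage $q$. Put $r=y-\mathcal N_{q,W}(X)$ and $c^{(j)}=(-1)^j\,r\odot g_q(Xw_j)$. We bound $\partial_qL(q,W)$ under the assumption $L(q,W)\le d$, and justify this assumption by induction at the end.

**Step 1: curvature controls the derivative in $q$.** Let $\lambda_j$ be the $(k+1)$-st largest eigenvalue of $M(c^{(j)})$. By interlacing, there is a unit vector $v$, orthogonal to all rows of $W$, with $v^\top M(c^{(j)})v\ge\lambda_j$.

The matrix $\Pi(W+te_jv^\top)$ differs from $W$ only in row $j$, which becomes $(w_j+tv)/\sqrt{1+t^2}$. Differentiate the loss twice at $t=0$. Lemma 3 and (11) give
$$-\frac1m\le\frac{qA^2\|X\|^2}{k^2}-\frac{qA}k\Big(v^\top M(c^{(j)})v-2(-1)^j\langle r,\partial_q\sigma_q(Xw_j)\rangle\Big).$$
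On the other hand, $\partial_qL=-\frac Ak\sum_j(-1)^j\langle r,\partial_q\sigma_q(Xw_j)\rangle$. Summing over $j$ and dividing by $2q$, we get
$$\partial_qL\le-\frac A{2k}\sum_j\lambda_j+\frac{Cm}k+\frac k{2qm}.$$

For $Q\in\mathcal Q_K$, expanding in the eigenvectors of $M=M(c^{(j)})$ gives
$$\operatorname{tr}(MQ)\le d\lambda_j+K\sum_{i\le k}\big(\lambda_i(M)-\lambda_j\big)\le d\lambda_j+2K\sqrt k\,\|M\|_F .$$
Here $\lambda_i(M)$ is the $i$-th largest eigenvalue, and the last inequality uses $k\le d/2$. By (5), $\lambda_j\ge\Lambda(c^{(j)})-3K\sqrt k\,\|c^{(j)}\|$. Also $\|c^{(j)}\|\le\sqrt{2d/(1-q)}$. Using $m/k\le\eta d$ and $k\le\eta d$, for small $\eta$ we conclude that
$$\partial_qL\le-\frac A{2k}\sum_j\Lambda(c^{(j)})+\frac{\delta d}{\sqrt{1-q}}+\frac1q. \tag{12}$$

**Step 2: two uniform averages.** Put $\pi_i=y_i^2/d$, so that $\sum_i\pi_i=1$ and $\|\pi\|\le\eta/\sqrt d$. Let $\chi_q=g_q^2-\gamma_q^2$. For $q\le1-\delta$ this function is bounded and Lipschitz in $z$. It is $O_\delta(1+|z|)$-Lipschitz in $\arcsin\sqrt q$, and $\mathbb E\chi_q(G)=0$.

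Apply (F3) with $s=O_\delta(\|\pi\|)$. With high probability, uniformly over $q\le1-\delta$ and orthonormal pairs $w,w'$,
$$\Big|\sum_i\pi_i\chi_q(w^\top x_i)\Big|+\Big|\sum_i\pi_i\chi_q(w^\top x_i)\chi_q(w'^\top x_i)\Big|=O_\delta(\eta). \tag{13}$$
The expectations here are $o(1)$, because $(w^\top x,w'^\top x)$ converges to a pair of independent standard Gaussians. Expanding the square and using $k\ge1/\eta$, we deduce that
$$\sum_i\pi_i\Big(\frac1k\sum_j\chi_q(w_j^\top x_i)\Big)^2=O_\delta(\eta). \tag{14}$$

**Step 3: the rate of progress.** For $q\le1-\delta$, set
$$b^{(j)}=(2-2\delta)(-1)^j\,y\odot g_q(Xw_j)/\gamma_q .$$
By (13), for small $\eta$ we have $\|b^{(j)}\|\le(2-\delta)\sqrt d$ and $\|b^{(j)}\|_\infty\le\eta_0$. Hence (3) gives
$$\frac1k\sum_j\Lambda(c^{(j)})\ge\frac{2-2\delta}{\gamma_q}\sum_ir_iy_i\cdot\frac1k\sum_jg_q(w_j^\top x_i)^2\ge(2-2\delta)\gamma_q\langle r,y\rangle-\delta d .$$
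The last step uses Cauchy–Schwarz and (14).

The global bound of Lemma 1 now shows that the residual is still correlated with the labels:
$$\langle r,y\rangle\ge\langle r,\tilde y\rangle-C\delta d\ge(1-A\kappa_q)d-C\delta d .$$
Substitute these estimates into (12), and use $\gamma_q\le(1-q)^{-1/2}$. For $q>1-\delta$, use only $\Lambda\ge0$. We obtain
$$\partial_qL\le-\mathbf 1_{q\le1-\delta}\,A\gamma_q(1-A\kappa_q)\,d+\frac{C\delta d}{\sqrt{1-q}}+\frac1q, \tag{15}$$
where $C$ is absolute.

**Step 4: summing over the stages.** At $q=m^{-4}$ the loss is $d/2+o(d)$ for every $W$. Increasing $q$ by one step $\Delta\le1/P$ changes the loss by at most $\Delta\,\partial_qL+P\Delta^2$. The episodes never increase it.

The first term of (15) is nonpositive. The other two contribute at most $C\delta d+O(\log m)$ over all stages. By induction, the loss at the end of every stage is therefore at most $d$, as we assumed.

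On $[0,1-\delta]$, the first term of (15) is the derivative of $\frac d2(1-A\kappa_q)^2$. The final change from $q=1-m^{-4}$ to $q=1$ alters the loss by $o(d)$. Since $\kappa-\kappa_{1-\delta}=O(\delta^{3/4})$, the output satisfies
$$L(1,W)\le\frac d2(1-A\kappa)^2+O(\delta^{3/4}d).$$
Take square roots, and choose $\delta$ small in terms of $\epsilon$. ∎

## Appendix D. Proofs of Section 3.3

Call $v\in\mathbb R^m$ *admissible* if $\|v\|\le\sqrt d$ and $\|v\|_\infty\le\eta$.

**Lemma 4.** *For every small $\delta>0$ there is $\eta>0$ such that, if $d\le m\le\eta d^2$, the following holds with high probability over $X$. Given any admissible $v$, one can sample in polynomial time a vector $w$ such that $\mathbb E\|w\|^2=1$, each $w^\top x_i$ is subgaussian with an absolute parameter, and*
$$\Big|\mathbb E[w^\top x_i]_+-\frac1{\sqrt{2\pi}}-\kappa v_i\Big|\le3\delta|v_i|+O_\delta(1/m)\qquad\text{for all }i .$$

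**Proof.** Fix $X$ satisfying Lemma 2 and (F2). All expectations below are over the algorithm. Choose a constant $T$ such that $T^{-1}\sum_{t<T}\gamma_{t/T}$ is within $\delta$ of $\kappa$.

Start from $w_0=0$. At time $t=0,\dots,T-1$, let $q=t/T$ and $z_i(t)=w_t^\top x_i$, and do the following.

1. Set $b_i=(2-2\delta)\,v_i\,p_{1-q}(z_i(t))/\gamma_q$, where $p_s$ is the density of $N(0,s)$. If $\|b\|>(2-\delta)\sqrt d$, reset $b$ to zero.
2. Find $Q\in\mathcal Q_K$ with $|x_i^\top Qx_i/d-1-b_i|\le1/m$ for all $i$.
3. Obtain $w_{t+1}$ by adding to $w_t$ a fresh sample of $N(0,Q/(dT))$.

The output is $w=w_T$.

Since $|b_i|=O_\delta(|v_i|)$, Lemma 2 gives an exact solution in the second step when $\eta$ is small. An approximate solution is found in polynomial time by projected gradient descent on the convex least-squares problem over $\mathcal Q_K$.

The condition $\operatorname{tr}Q=d$ gives $\mathbb E\|w\|^2=1$. Given the past, the increment of $z_i$ is a centered Gaussian with variance $(1+b_i+O(1/m))/T\le2/T$. This proves the subgaussian bound.

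Next we show that resets are rare. Fix $t$, and put $\phi=p_{1-q}^2$. For $\tau\le t$, define
$$U_i(\tau)=\mathbb E_G\,\phi\big(z_i(\tau)+\sqrt{(t-\tau)/T}\,G\big).$$
By (11), $U_i(0)=\gamma_q^2$. The sequence $U_i$ would be a martingale if all increment variances were $1/T$. Since $\phi''$ is bounded, its conditional drift is $O_\delta(\eta)$ at each step. Therefore
$$\mathbb E\,p_{1-q}(z_i(t))^2=\gamma_q^2+O_\delta(\eta). \tag{16}$$
Now consider $d^{-1}\sum_iv_i^2U_i(\tau)$. Its conditional drift is also $O_\delta(\eta)$. By the Gaussian Poincaré inequality, its conditional variance in one step is
$$O_\delta\Big(\frac1d\,\|X\|^2\sum_i\frac{v_i^4}{d^2}\Big)=O_\delta\Big(\frac{m\eta^2}{d^2}\Big)=O_\delta(\eta^2).$$
A reset at time $t$ requires this sum to exceed $(1+\delta)\gamma_q^2$, whereas it starts at no more than $\gamma_q^2$. By Chebyshev's inequality, a reset has probability $O_\delta(\eta)$.

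Finally, let $V(z,s)=\mathbb E[z+\sqrt s\,G]_+$. Then $\partial_sV=p_s(z)/2$, and $\partial_s^2V$ is bounded for $s\ge1/(2T)$. Telescoping $V(z_i(t),1-t/T)$ gives
$$\mathbb E[z_i(T)]_+=\frac1{\sqrt{2\pi}}+\frac1{2T}\sum_{t<T}\mathbb E\big[b_i\,p_{1-t/T}(z_i(t))\big]+O_\delta(v_i^2+1/m).$$
By (16) and the bound on resets, the middle term equals
$$(1-\delta)\,v_i\cdot\frac1T\sum_{t<T}\gamma_{t/T}+O_\delta(\eta|v_i|).$$
The claim follows for small $\eta$. ∎

**Proof of Theorem 3.** Given an admissible $v$, use Lemma 4 to draw $n$ independent vectors $w_j^+$ for $v$, and $n$ independent vectors $w_j^-$ for $-v$. Form the network
$$\mathcal N_v(x)=\frac1{2\kappa n}\sum_{j=1}^n\big([x^\top w_j^+]_+-[x^\top w_j^-]_+\big).$$
Its mean at $x_i$ differs from $v_i$ by $O(\delta|v_i|)+O_\delta(1/m)$. Its fluctuation there is subgaussian with parameter $O(n^{-1/2})$.

Take $n=\lceil C_{\delta,\eta}(m/d+\log m)\rceil$. By Markov's inequality, a union bound and Chebyshev's inequality, with probability at least $1/2$ we have
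$$\|v-\mathcal N_v(X)\|\le C\delta\sqrt d,\qquad\|v-\mathcal N_v(X)\|_\infty\le C\delta\eta,\qquad R(\mathcal N_v)\le\frac{1+\delta}\kappa,$$
where $C$ is absolute. These conditions can be checked, so we resample, up to $m$ times, until they hold.

The residual divided by $C\delta$ is again admissible. Start from $v=y$ and iterate, with $C\delta\le1/2$. After $O(\log m)$ rounds the residual has length at most $m^{-10}$. The total norm is at most
$$\frac{1+\delta}{\kappa(1-C\delta)}.$$

We fit the remaining residual by the first part of Theorem 4, whose proof does not use the present theorem. This takes $O(m\log m/d)$ fresh random gates, which we normalize to unit length. With high probability, $|u_j^\top x_i|\ge m^{-3}$ for all $i,j$. Put $t_j=m^3\sqrt d\,\|w_j\|$. On the sample we then have the identity used in [10, 12],
$$\mathbf 1_{u_j^\top x\ge0}\,w_j^\top x=[(t_ju_j+w_j)^\top x]_+-[t_ju_j^\top x]_+ .$$
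These additional ReLU neurons have total norm $O(m^{-7})$. Choosing $\delta$ small in terms of $\epsilon$ completes the proof. ∎

**Proof of Corollary 1.** Apply Theorems 1 and 3 with a smaller accuracy $\epsilon'$. The first statement is immediate. For the second, let
$$J=\min_{0\le t\le1}\Big(\tfrac12(1-t)^2\|y\|^2+\lambda tA^*\Big).$$
Multiplying the network of Theorem 3 by the minimizing $t$ gives an objective of at most $(1+\epsilon')J$.

Conversely, for any network $\mathcal N$, put
$$t=\min\Big\{1,\ \frac{(1+\epsilon')R(\mathcal N)}{(1-\epsilon')A^*}\Big\}.$$
Theorem 1 gives $\|\mathcal N(X)-y\|\ge(1-\epsilon')(1-t)\|y\|$. Also $R(\mathcal N)\ge(1-2\epsilon')tA^*$. So the objective of $\mathcal N$ is at least $(1-2\epsilon')J$. ∎

## Appendix E. Proofs of Section 4

**Proof of Theorem 4.** Let $D_j$ be the diagonal matrix with entries $\mathbf 1_{u_j^\top x_i\ge0}$, and put $H=\frac1k\sum_jD_jXX^\top D_j$. With $\rho_{il}=x_i^\top x_l/d$, averaging over the gates gives
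$$(\mathbb EH)_{il}=d\Big(\frac{\rho_{il}}4+\frac{\rho_{il}\arcsin\rho_{il}}{2\pi}\Big).$$
The first term is positive semidefinite. The second is a combination of positive even entrywise powers of $\rho$, with nonnegative coefficients that sum to $1/4$. By (F4), $\Theta\succeq(1-\delta)I$. By the Schur product theorem, the same bound holds for every higher even power. Thus $\mathbb EH\succeq(1-\delta)dI/4$.

Each matrix $D_jXX^\top D_j$ has norm at most $Cm$. The matrix Chernoff bound, applied as in [1, Lemma 1], shows that $H\succeq(1-2\delta)dI/4$ except with probability $m\exp(-\delta^2kd/(Cm))=o(1)$. The weights $w_j=X^\top D_jH^{-1}y/k$ memorize $y$, and
$$\sum_j\|w_j\|\le\Big(k\sum_j\|w_j\|^2\Big)^{1/2}=(y^\top H^{-1}y)^{1/2}\le(2+O(\delta))\frac{\|y\|}{\sqrt d}.$$

For the lower bound, fix a unit gate $u$ with diagonal matrix $D$, and put $s_i=\operatorname{sign}(u^\top x_i)$. With $\hat w$ as in Appendix B, the identity $X^\top\tilde y=0$ gives
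$$2X^\top D\tilde y=\sum_iy_is_ix_i-\Big(\sum_is_ix_ix_i^\top\Big)\hat w .$$
We bound the right side in three parts.

- The component of the first sum along $u$ is $\sum_iy_i|u^\top x_i|$. By flatness and (F1), its size is at most $(\eta+\delta)d$.
- The component orthogonal to $u$ has the same law as the corresponding component of $\sum_iy_ix_i$. By (F1), its length is at most $(1+\delta)d$.
- The matrix $\sum_is_ix_ix_i^\top$ has mean zero. Bernstein's inequality on a net bounds its norm by $C\sqrt{md}$. Since $\|\hat w\|\le Cd/m$, the last term has length at most $C\eta d$.

The estimates that involve $u$ fail with probability at most $Ce^{-\delta^2d/C}$. They therefore hold for all $k$ gates when $\eta$ is small. Every memorizing GaLU network then satisfies
$$(1-\delta^2)d\le\langle\tilde y,y\rangle=\sum_j\langle w_j,X^\top D_j\tilde y\rangle\le\big(\tfrac12+O(\delta)\big)d\sum_j\|w_j\| .$$
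Take $\delta$ small in terms of $\epsilon$. ∎

**Proof of Theorem 5.** By (F1) and a union bound, $|Z(1,u)|\le\delta d$ for all $u\in U$ when $\eta$ is small. Choose $\nu$ with $\nu\sqrt{\log(e/\nu)}\le\delta$. By (1) and (2), every unit vector $w$ within distance $\nu$ of $U$ satisfies $|\langle\tilde y,[Xw]_+\rangle|\le C\delta d$. For a network as in the statement, it follows that
$$C\delta d\,R(\mathcal N)\ge\langle\tilde y,\mathcal N(X)\rangle\ge\|\tilde y\|^2-\frac d2\ge\frac d3 .$$
Choosing $\delta$ small in terms of $B$ gives $R(\mathcal N)\ge B/\kappa=BA^*$. ∎
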